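\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{exple}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ys}{\mathbf{y}^\star}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vS}{\mathbf{S}}
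\newcommand{\zero}{\mathbf{0}}
\newcommand{\ld}{\underline{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}

\title{Online Linear Programming without a Known Horizon:\\
Optimal First-order Regret and the Value of Advance Notice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods for online linear programming are usually tuned to the horizon $T$. Under a dual error bound with exponent $\gamma$ and a unique dual solution, Gao, Ge, Sun, Xue and Ye bound regret plus constraint violation by $\Ocal(T^{\frac{\gamma-1}{2\gamma-1}}\log T)$, using both $T$ and $\gamma$. This paper gives one first-order rule that uses neither and achieves $\Ocal(T^{\frac{\gamma-1}{2\gamma-1}})$ at all horizons, for every $\gamma>1$. The rule needs no error bound. Its performance on any bounded distribution is governed by one explicit quantity, and under a noise condition the same quantity is a lower bound for every policy that is not told the horizon. When the horizon is announced $W$ periods before it ends, we show that the optimal order is $1+\min\{T^{\frac{\gamma-1}{2\gamma-1}},\sqrt T\,W^{-\frac1{2\gamma-2}}\}$, plus $\log T$ if $\gamma=2$, and that a first-order method attains it.
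\end{abstract}

\section{Introduction}

This paper studies how much an algorithm for online linear programming (OLP) needs to know about its horizon. In OLP, orders arrive one at a time, each offering a reward for a bundle of resources, and each must be accepted or rejected on arrival. The budget is $T\vd$, where $T$ is the number of orders and $\vd$ is the supply per order. Often $\vd$ is known and $T$ is not. An advertiser may fix a spending rate and end the campaign at short notice, and a cloud provider may have to meet a usage quota whenever it is audited.

First-order methods suit such applications because each decision costs one vector update. Their standard guarantee is $\Ocal(\sqrt T)$ \cite{LSY,BLM}. Gao, Ge, Sun, Xue and Ye \cite{Gao} go below this rate when the expected dual function satisfies an error bound with exponent $\gamma$. Let $D$ be the diameter of the dual optimal set. Their main theorem bounds regret plus violation by $\Ocal(T^{\frac{\gamma-1}{2\gamma-1}}\log T)$ if $D=0$, without the logarithm when $\gamma=2$, and by $\Ocal(\sqrt{DT})$ if $D>0$. Their method runs separate learning and decision sequences, tuned to $T$, $\gamma$ and $D$.

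Later first-order methods reach $\Ocal(\log T)$ regret for non-degenerate continuous distributions \cite{Lyu} and $\Ocal(1)$ for finite support \cite{LiZhang}, with the horizon given. This leaves two questions. What is achievable when nothing is known about the horizon or the dual function? How early must the horizon be revealed for the faster rates to become possible? We answer both with upper and lower bounds.

\subsection{Contributions}

\begin{itemize}[leftmargin=12pt]
\item We give an untuned rule that achieves $\Ocal(T^{\frac{\gamma-1}{2\gamma-1}}+\sqrt{DT})$ simultaneously for all $T$, all $\gamma>1$ and all $D$. This covers both halves of the main theorem of \cite{Gao} and removes its logarithm and its tuning. Without any error bound, the rule achieves $o(\sqrt T)$ whenever $D=0$. At the cost of at most one logarithm it satisfies the budget exactly in every period. For $\gamma=1$ and $D=0$ it achieves $\Ocal(\log T)$, and changing one exponent in the rule gives $\Ocal(1)$.

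\item We identify the quantity behind these rates, the \emph{balance scale} $\Bcal(T)$ of the distribution. Our general upper bound is $\Ocal(\sum_{2^k\le T}\Bcal(2^k))$. We prove an $\Omega(\Bcal(T))$ lower bound on each instance with a unique positive dual solution and non-degenerate noise, up to an additive constant. It applies to every policy that is not told the horizon. For such policies the rate $T^{1/3}$ under quadratic growth cannot be improved by solving LPs or by knowing the distribution.

\item We determine the value of advance notice. Suppose $\gamma>1$, $D=0$, and the horizon is announced $W$ periods before it ends. The optimal order, for all $0\le W\le T$, is
\begin{equation}\label{eq:rate}
\Rcal_\gamma(T,W):=1+\min\big\{T^{\frac{\gamma-1}{2\gamma-1}},\ \sqrt T\,W^{-\frac1{2\gamma-2}}\big\}+\mathbb I\{\gamma=2\}\log T ,
\end{equation}
where the second entry of the minimum is infinite at $W=0$. Thus notice of order $T/\log^2T$ is necessary and sufficient for logarithmic regret when $\gamma=2$. Notice of order $T^{\gamma-1}$ is necessary and sufficient for bounded regret when $1<\gamma<2$.
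\end{itemize}

\begin{table}[h]
\centering
\caption{First-order OLP guarantees. A dagger marks bounds on regret plus violation.}
\resizebox{\textwidth}{!}{
\begin{tabular}{cllll}
\toprule
Paper & Assumptions beyond bounded data & Horizon & Bound & Lower bound in this paper\\
\midrule
\cite{Gao} & Error bound, $D=0$ & Known & $\Ocal(T^{\frac{\gamma-1}{2\gamma-1}}\log T)^\dagger$ & \\
\cite{Gao} & Error bound, $D>0$ & Known & $\Ocal(\sqrt{DT})^\dagger$ & \\
\cite{Lyu} & Continuous support, non-degeneracy & Known & $\Ocal(\log T)$ & \\
\cite{LiZhang} & Finite support & Known & $\Ocal(1)$ & \\
\midrule
This paper & None & Unknown & $\Ocal(\sum_{2^k\le T}\Bcal(2^k))^\dagger$ & $\Omega(\Bcal(T))$, Theorem \ref{thm:lb1}\\
This paper & Error bound, $\gamma>1$, any $D$ & Unknown & $\Ocal(T^{\frac{\gamma-1}{2\gamma-1}}+\sqrt{DT})^\dagger$ & Each term, Section \ref{sec:lower}\\
This paper & Error bound, $\gamma>1$, $D=0$ & Notice $W$ & $\Ocal(\Rcal_\gamma(T,W))^\dagger$ & Matching, Theorem \ref{thm:lb2}\\
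\bottomrule
\end{tabular}}
\end{table}

\paragraph{Related Literature.} We review the work on i.i.d.\ input that is closest to ours. In our model the budget grows with the horizon. A fixed budget with an uncertain horizon is a different problem \cite{BKK}, and so is gradual replenishment with a known horizon \cite{Repl}.

\paragraph{LP-based OLP Algorithms.} With a known horizon, re-solving gives logarithmic or nearly logarithmic regret under non-degeneracy \cite{LiYe,Bray,Ma}, and Bray \cite{Bray} proves a logarithmic lower bound. Besbes, Kanoria and Kumar \cite{BKKu} found the exponents $\frac12-\frac1{2\gamma-2}$ for the multi-secretary problem, and Chen and Wang \cite{CW} extended them to classes of OLP with known distributions. Degenerate continuous models are studied in \cite{Zhang}.

\paragraph{First-order OLP Algorithms.} Besides \cite{Gao}, rates below $\sqrt T$ appear in \cite{Ma,Lyu,LiZhang}. Lyu \cite{Lyu} feeds the remaining inventory into the gradient and raises the stepsize near the deadline. Our final phase strengthens its feedback for the same reason. At $W=T$, \eqref{eq:rate} reduces to the known-horizon orders, which we do not claim as new. The policies of \cite{Lyu,LiZhang} are also not subsumed by ours: the first is exactly feasible at logarithmic regret, and the second allows degenerate finite-support instances.

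\paragraph{Queue-based Algorithms.} The square-root trade-off between cost and backlog is due to Berry and Gallager \cite{BG}, and Neely \cite{Neely} attains it up to a logarithm with several queues. Yang, Varma and Ying \cite{YVY} study a learning version in two-sided markets. The same mechanism produces the exponent $1/3$ here, and our window argument follows the idea of \cite{BG}. Adding backlog feedback to an estimated multiplier goes back to \cite{HN,HLH}. Bounded regret at all times is known for finite-type matching models in general position \cite{KAG,WXY}, which are analogous to our case $\gamma=1$. Our additions are a feedback law that adapts to arbitrary dual growth, the instance-wise bounds, and the dependence on $W$.

\paragraph{Structure of the paper.} Section \ref{sec:setup} sets up the model. Section \ref{sec:scale} defines the balance scale and gives two tools for analyzing feedback. Section \ref{sec:alg} presents the algorithm and the main theorem, and Section \ref{sec:lower} the lower bounds. The appendix contains the proofs.

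\section{Online linear programming with advance notice}\label{sec:setup}

\paragraph{Notations.} Norms are Euclidean, and $[\cdot]_+$ and vector inequalities act on each coordinate. The history through period $t$ is $\Fcal_t$. The letters $C$ and $\varepsilon$ denote positive constants that may change between lines. They depend only on $m$ and the parameters in the hypotheses of the statement at hand, and never on $T$, $W$ or $D$.

\subsection{OLP and duality}

In period $t$ a policy sees $(c_t,\va_t)\in\Rbb\times\Rbb^m$ and chooses $x^t\in[0,1]$. The hindsight value at horizon $T$ is
\[\textstyle
\OPT_T:=\max\big\{\sum_{t\le T}c_tx_t:\ \sum_{t\le T}\va_tx_t\le T\vd,\ 0\le x_t\le1\big\}.
\]
By LP duality, $\OPT_T=\min_{\y\ge\zero}\sum_{t\le T}F_t(\y)$, where $F_t(\y):=\ip{\vd}{\y}+[c_t-\ip{\va_t}{\y}]_+$. Let $f:=\E F_t$, let $\Ycal^\star$ be its set of minimizers over $\y\ge\zero$, and let $D$ be the diameter of $\Ycal^\star$. Fix any $\ys\in\Ycal^\star$ and put $h:=f-f(\ys)$.

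\subsection{Performance metric}

The regret and the violation at horizon $T$ are
\[\textstyle
r_T:=\OPT_T-\sum_{t\le T}c_tx^t,\qquad v_T:=\|[\vS_T]_+\|,\qquad\text{where }\ \vS_T:=\sum_{t\le T}(\va_tx^t-\vd).
\]
We bound $\Err(T):=\E[\,|r_T|+v_T]$. This dominates the metric $\E[r_T+v_T]$ of \cite{Gao}, and it does not let a policy offset violation by negative regret.

A policy has \emph{notice} $W$ if it knows the integer $W$ and is told $T$ just after its decision in period $T-W$. Its decisions up to that point cannot depend on $T$. The case $W=T$ is the usual model. With $W=0$, one sequence of decisions is evaluated at every horizon.

\subsection{Main assumptions and summary of the results}

We use the four assumptions of \cite{Gao}. The first three hold throughout, and their constants are known. The fourth is used only where stated. Put $R:=\bar c/\ld$.
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=32pt]
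\item The pairs $(c_t,\va_t)$ are i.i.d.
\item $|c_t|\le\bar c$ and $\|\va_t\|_\infty\le\bar a$ almost surely.
\item Every coordinate of $\vd$ lies in $[\ld,\bar d]$, where $\ld>0$.
\item For some $\mu>0$ and $\gamma\ge1$, $h(\y)\ge\mu\,\dist(\y,\Ycal^\star)^\gamma$ whenever $\y\ge\zero$ and $\|\y\|\le R+1$.
\end{enumerate}

\begin{thm}[Theorems \ref{thm:main}, \ref{thm:lb1} and \ref{thm:lb2}, informal]
Under \textbf{A4} with $\gamma>1$, an untuned first-order rule without notice has $\Err(T)=\Ocal(T^{\frac{\gamma-1}{2\gamma-1}}+\sqrt{DT})$. If $D=0$, a first-order rule with notice $W$ has $\Err(T)=\Ocal(\Rcal_\gamma(T,W))$. No policy with the same notice has a better worst-case order.
\end{thm}

\section{Balance scale and imbalance feedback}\label{sec:scale}

It is convenient to allow negative prices. Set
\[
L:=\sqrt m(\bar a+\bar d),\qquad G:=3L,\qquad\Lambda:=1+4R+2GR/\ld,
\]
and extend $F_t$, and with it $f$ and $h$, to all of $\Rbb^m$ by
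\[
F_t(\y):=\ip{\vd}{\y}+[c_t-\ip{\va_t}{\y}]_++2L\|[-\y]_+\|.
\]
This function is convex and $G$-Lipschitz. The sum of its first two terms is $L$-Lipschitz, so
\begin{equation}\label{eq:basic}
F_t(\y)\ge F_t([\y]_+)+L\|[-\y]_+\|\ge\ld\|\y\|,\qquad F_t(\zero)\le\bar c.
\end{equation}
Hence $h\ge0$ on $\Rbb^m$, and all minimizers of $f$ and of $\sum_{t\le T}F_t$ have norm at most $R$.

\subsection{The balance scale}

The \emph{balance scale} $\Bcal(T)$ is the smallest $B\ge1/\ld$ such that
\begin{equation}\label{eq:scale}
h(\y)\ge\frac{\|\y-\ys\|}{B}-\frac BT\qquad\text{for all }\y\ge\zero .
\end{equation}
Since $1/B\le L$, \eqref{eq:basic} extends this inequality to all $\y\in\Rbb^m$.

The motivation is as follows. To hold cumulative consumption within $B$ of its target, a policy must correct the consumption rate by about $1/B$. By \eqref{eq:scale}, a price change of order $B^2/T$ produces such a correction. It costs about $B/T$ per period, and hence $B$ in total.

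\begin{lem}[Size of the balance scale]\label{lem:scale}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $\Bcal(1)\le\max\{1/\ld,2\bar c\}$, and $\Bcal(T)\le\Bcal(\lambda T)\le\sqrt\lambda\,\Bcal(T)$ for $\lambda\ge1$.
\item If $D=0$, then $\Bcal(T)=o(\sqrt T)$.
\item Under \textbf{A4}, $\Bcal(T)\le1/\ld+(1+1/\mu)T^{\frac{\gamma-1}{2\gamma-1}}+\sqrt{DT}$.
\item Under \textbf{A4} with $D=0$, $h(\y)\ge\varepsilon\|\y-\ys\|^\gamma$ for all $\y\in\Rbb^m$ with $\|\y\|\le R+\Lambda$.
\end{enumerate}
\end{lem}

In both examples below, $m=1$, $a_t=1$, $d=\frac12$ and $y^\star=\frac14$. Then $F_t(y)=\frac12(c_t+|c_t-y|)$ for $y\ge0$.

\begin{exple}[Power growth]\label{ex:power}
Let $\gamma>1$ and $c_t=\frac14+\frac14\mathrm{sign}(V_t)|V_t|^{1/(\gamma-1)}$, with $V_t$ uniform on $[-1,1]$. Then $h(y^\star+u)=\frac{4^{\gamma-1}}{2\gamma}|u|^\gamma$ for $|u|\le\frac14$. Thus $D=0$ and \textbf{A4} holds with exponent $\gamma$.
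\end{exple}

\begin{exple}[Interval of optimal prices]\label{ex:gap}
Let $0<D\le\frac12$ and $c_t=\frac14\pm\frac D2$ with equal probabilities. Then $\Ycal^\star$ is the interval between the two rewards and $h=\frac12\dist(\cdot,\Ycal^\star)$ on $y\ge0$, so \textbf{A4} holds for every $\gamma\ge1$. Evaluating \eqref{eq:scale} at an endpoint gives $\Bcal(T)\ge\sqrt{DT/2}$.
\end{exple}

\subsection{Consequences of radial feedback}

Our prices respond to an imbalance vector $\Q$ through the gradient of a potential. For an exponent $p\ge1$ and a gain $\kappa>0$, define
\[
\Phi_\kappa(\Q):=\int_0^{\|\Q\|}\min\{\Lambda,\kappa x^p\}\,\mathrm dx,\qquad
\nabla\Phi_\kappa(\Q)=\min\{\Lambda,\kappa\|\Q\|^p\}\frac{\Q}{\|\Q\|},
\]
with $\nabla\Phi_\kappa(\zero)=\zero$. The response saturates at the radius $\bar x_\kappa:=(\Lambda/\kappa)^{1/p}$. The first lemma bounds the cost of this feedback.

\begin{lem}[Cost of feedback]\label{lem:pot}
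If $\|\g\|\le G$, then
\[
\ip{\g}{\nabla\Phi_\kappa(\Q)}\le\Phi_\kappa(\Q)-\Phi_\kappa(\Q-\g)+pG^2\kappa\big(\min\{\|\Q\|,\bar x_\kappa\}+G\big)^{p-1}.
\]
\end{lem}

The second lemma turns a restoring drift into a bound on the imbalance. It adapts Hajek's exponential moment argument \cite{Hajek} to random thresholds.

\begin{lem}[Restoring drift]\label{lem:drift}
Let $\Q_0=\zero$ and $\Q_t=\Q_{t-1}-\g^t$, where $\g^t$ is adapted and $\|\g^t\|\le G$. Let $0<s\le G$, and let $\theta_t\ge0$ be $\Fcal_{t-1}$-measurable. Suppose that for all $t\le T$,
\[
\ip{\E[\g^t|\Fcal_{t-1}]}{\Q_{t-1}}\ge s\|\Q_{t-1}\|\quad\text{whenever }\|\Q_{t-1}\|>\theta_t .
\]
Put $b_t:=\max_{i\le t}\{\theta_i-s(t-i)/4\}$. Then $\E\exp\big(\frac{s}{16G^2}[\|\Q_t\|-b_t]_+\big)\le5$ for all $t\le T$.
\end{lem}

\section{Optimal regret with first-order methods}\label{sec:alg}

Divide time into epochs $I_k:=\{n_k,\dots,2n_k-1\}$, where $n_k:=2^k$ and $k\ge0$. Algorithm \ref{alg:main} sets the price to a center plus a feedback term. The center is the average of its own prices in the previous epoch, so there is no separate learner. The vector $\z^t\ge\zero$ writes off resources whose price is negative, and is only an accounting entry. Each period takes $\Ocal(m)$ time and memory.

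\begin{algorithm}[h]
\caption{Averaged center with imbalance feedback}\label{alg:main}
\KwIn{exponent $p$ and gains $\{\kappa_t\}$; start from $\Q_0=\w_0=\zero$}
\For{$k=0,1,2,\dots$}{
\For{$t\in I_k$}{
Set $\y^t=\w_k+\nabla\Phi_{\kappa_t}(\Q_{t-1})$ and decide $x^t=\mathbb I\{c_t\ge\ip{\va_t}{\y^t}\}$\\
Set $\z^t=2L[-\y^t]_+/\|[-\y^t]_+\|$, or $\z^t=\zero$ if $\y^t\ge\zero$\\
Set $\g^t=\vd-\va_tx^t-\z^t$ and $\Q_t=\Q_{t-1}-\g^t$
}
Set $\w_{k+1}=n_k^{-1}\sum_{t\in I_k}\y^t$, and replace it by $\zero$ if its norm exceeds $R$
}
\end{algorithm}

\subsection{Regret decomposition}

The vector $\g^t$ is a subgradient of $F_t$ at $\y^t$, so
\[
\ell_t:=F_t(\ys)-F_t(\y^t)+\ip{\g^t}{\y^t-\ys}\ge0 .
\]

\begin{lem}[Regret and violation]\label{lem:dec}
On every sample path, $|r_T|+v_T\le\sum_{t\le T}\ell_t+(R+1)\|\Q_T\|$. Moreover, $\E[\ell_t+h(\y^t)]=\E\ip{\g^t}{\y^t-\ys}$.
\end{lem}

\subsection{Learning and decision-making with one price sequence}

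Section \ref{sec:scale} suggests that an imbalance of size $B$ should move the price by $B^2/T$. The response $\|\Q\|^2/T$ does so for every $B$ at once, which is why no tuning is needed.

The difficulty is that the center and the imbalance depend on each other. A poor center causes a large imbalance, which can in turn spoil the next center. The next lemma shows that this loop is sublinear and therefore stable. In it, $B_k$ and $\rho_k$ are the intended sizes of the imbalance and of the price error. The algorithm sees them only through the gain.

\begin{lem}[Stability across epochs]\label{lem:epoch}
Let $\kappa_t=\rho_k/B_k^p$ on $I_k$. Suppose there are $K,\nu\ge1$ and $\tau\in[0,1]$ with $\tau p+1<\nu p$ such that:
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=32pt]
\item $B_0,\rho_0\in[1/K,K]$, $B_k\le B_{k+1}\le KB_k$ and $\rho_k\le K\min\{1,\rho_{k+1}\}$ for all $k$;
\item $(\|\y-\ys\|/\rho_k)^\nu\le K(1+B_kh(\y)/\rho_k)$ for all $k$ and all $\|\y\|\le R+\Lambda$;
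\item $B_k^2\le Kn_k\rho_k^{1-\tau}$ for all $k$;
\item either $B_{k+1}\ge(1+1/K)B_k$ for all $k$, or $\rho_k/B_k^p\ge n_k^{-p/2}$ for all $k$.
\end{enumerate}
Then, for every $k$,
\[
\max_{t<2n_k}\E\|\Q_t\|^{\nu p}\le CB_k^{\nu p},\qquad
\E h(\w_k)\le C\frac{\rho_k}{B_k},\qquad
\sum_{t\in I_k}\E\ell_t\le C\frac{n_k\rho_k}{B_k}.
\]
\end{lem}

\subsection{Using the notice}

Let $\gamma>1$ and write $q:=\gamma/(\gamma-1)$. After the horizon is announced, the policy can remove its imbalance gradually. It does so by freezing the center and raising the gain.

\begin{lem}[Final phase]\label{lem:final}
Assume \textbf{A4} with $\gamma>1$ and $D=0$. Let $p=q$, $1\le N\le T$ and $0<\beta\le1$. Suppose the last $N$ periods use one $\Fcal_{T-N}$-measurable center $\w$ with $\|\w\|\le R$, and the gains
\begin{equation}\label{eq:late}
\kappa_t=\frac1{s_j\,j^q},\qquad j=T-t+1,\qquad s_j=\max\{j^{-1/2},\beta\}.
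\end{equation}
Then
\[
\E\Big[\sum_{t=T-N+1}^T\ell_t+\|\Q_T\|\Big]\le C\Big(\frac{\E\|\Q_{T-N}\|^{q+1}}{\beta N^q}+N\,\E h(\w)+\sum_{j=1}^Ns_j^q\Big).
\]
\end{lem}

Holding the imbalance at size $B$ costs about $TB^{-q}$, and removing it over $W$ periods costs about $W(B/W)^q$. Balancing these costs leads to
\[
B_W(n):=\max\big\{n^{\frac1{q+1}},\ n^{\frac1{2q}}\min\{W,n\}^{\frac1{2\gamma}}\big\}.
\]
The \emph{notice schedule} uses $p=q$ and $\kappa_t=B_W(n_k)^{1-2q}$ on $I_k$. If $W\le T^{1/(q+1)}$, it ignores the announcement. Otherwise it sets $N=\min\{W,\lfloor T/2\rfloor\}$ and $\beta=B_W(T)/W$, freezes the center in force in period $T-N+1$, and uses \eqref{eq:late} from that period on. The schedule does not use $\mu$.

\begin{thm}[Main theorem]\label{thm:main}
Under \textbf{A1} to \textbf{A3}, Algorithm \ref{alg:main} has the following guarantees for all $T\ge1$.
\begin{enumerate}[label=(\alph*)]
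\item With $p=2$ and $\kappa_t=1/n_k$ on $I_k$, and without notice,
\[
\Err(T)\le C\sum_{k:\,2^k\le T}\Bcal(2^k),
\]
where $C$ depends only on $m,\bar a,\bar c,\ld,\bar d$. In particular, $\Err(T)=o(\sqrt T)$ if $D=0$. Under \textbf{A4},
\[
\Err(T)\le C\big(T^{\frac{\gamma-1}{2\gamma-1}}+\sqrt{DT}\big)\ \text{ if }\gamma>1,\qquad
\Err(T)\le C\big(\log(2T)+\sqrt{DT}\big)\ \text{ if }\gamma=1 .
\]
\item Under \textbf{A4} with $\gamma=1$ and $D=0$, the choice $p=3$ and $\kappa_t=n_k^{-3/2}$ on $I_k$ gives $\Err(T)\le C$ without notice.
\item Under \textbf{A4} with $\gamma>1$ and $D=0$, the notice schedule gives $\Err(T)\le C\,\Rcal_\gamma(T,W)$ for all $0\le W\le T$.
\end{enumerate}
\end{thm}

Because the rule in (a) has no deadline, it can be paused. This gives exact feasibility.

\begin{coro}[No violation at any time]\label{cor:feas}
Run the rule in (a) with one change. Whenever the unused budget $-\vS_{t-1}$ has a coordinate below $\bar a$, reject order $t$ and leave the state and the clock of the algorithm unchanged. Then $v_t=0$ for all $t$, and $\E r_T\le C\,\Bcal(T)\log(2T)$ for all $T$.
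\end{coro}

The non-degenerate continuous-support model of \cite{LiYe} satisfies \textbf{A4} with $\gamma=2$ and $D=0$ \cite[Section 3.1]{Gao}, so it falls under the next statement.

\begin{coro}[Quadratic growth]
Under \textbf{A4} with $\gamma=2$ and $D=0$, the notice schedule gives $\Err(T)=\Ocal(\min\{T^{1/3},\sqrt{T/W}\}+\log T)$.
\end{coro}

\section{Lower bounds}\label{sec:lower}

The policies in this section may know the distribution, randomize, accept fractions of orders and solve any optimization problem. They may also know that the horizon lies in $[T,2T]$.

\subsection{No notice}

An instance-wise lower bound needs resources that have value and noise that the policy must correct.
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=32pt,start=5]
\item There are $\sigma,\delta_0>0$ such that all coordinates of $\ys$ are at least $\delta_0$, and $\E(F_1(\ys+\vu)-F_1(\ys))^2\ge\sigma^2\|\vu\|^2$ whenever $\|\vu\|\le\delta_0$.
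\end{enumerate}

\begin{rem}
Let $\g^\star=\vd-\va_1\mathbb I\{c_1>\ip{\va_1}{\ys}\}$. Assumption \textbf{A5} holds if $\ys$ is positive and $\E[\g^\star\g^{\star\top}\mathbb I\{c_1\ne\ip{\va_1}{\ys}\}]$ is positive definite. Indeed, this matrix stays positive definite on the event $|c_1-\ip{\va_1}{\ys}|>\alpha$ for small $\alpha>0$. On that event, $F_1(\ys+\vu)-F_1(\ys)=\ip{\g^\star}{\vu}$ for all small $\vu$. Examples \ref{ex:power} and \ref{ex:gap} satisfy \textbf{A5} with $\delta_0=\frac14$ and $\sigma^2=\frac18$, because $c_1-y^\star$ and $u$ have opposite signs with probability $\frac12$.
\end{rem}

\begin{thm}[Instance-wise lower bound]\label{thm:lb1}
Under \textbf{A1} to \textbf{A3} and \textbf{A5}, there are $C,\varepsilon>0$ with the following property. If $C\le\Bcal(T)\le\varepsilon\sqrt T$, then every policy without notice satisfies
\[
\max_{T\le T'\le2T}\Err(T')\ge\varepsilon\,\Bcal(T).
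\]
\end{thm}

If $D=0$, the condition $\Bcal(T)\le\varepsilon\sqrt T$ holds for all large $T$. Whenever the theorem applies, the untuned rule is within a factor $\Ocal(\log T)$ of optimal on the given instance. It is within a constant factor if $\Bcal(T)$ has the order of a positive power of $T$. On Example \ref{ex:gap}, with $D$ below an absolute constant and $T$ large, the theorem gives $\Omega(\sqrt{DT})$.

\subsection{Arbitrary notice}

\begin{thm}[Lower bound with notice]\label{thm:lb2}
Fix $\gamma>1$ and consider Example \ref{ex:power}. For all $0\le W\le T$, every policy with notice $W$ satisfies
\[
\max_{T\le T'\le2T}\E[r_{T'}+v_{T'}]\ge\varepsilon\,\Rcal_\gamma(T,W)-C,
\]
where each expectation refers to the run with horizon $T'$.
\end{thm}

\section{Conclusion}

The rates $T^{\frac{\gamma-1}{2\gamma-1}}$ and $\sqrt{DT}$ that appear in \cite{Gao} are the optimal rates for OLP without a known horizon, and one untuned first-order rule attains them for all $\gamma>1$. Formula \eqref{eq:rate} gives the exact order of the gain from advance notice. Two questions remain open. Our instance-wise bounds can differ by a logarithm when $\Bcal(T)$ does not grow like a power of $T$. Also, the notice schedule needs $\gamma$ and a unique dual solution.

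\appendix
\part*{Appendix}

\section{Proof of results in Section \ref{sec:scale}}

\subsection{Proof of Lemma \ref{lem:scale}}

(a) By \eqref{eq:basic}, $h(\y)\ge\ld\|\y\|-\bar c\ge\ld\|\y-\ys\|-2\bar c$, which bounds $\Bcal(1)$. The right side of \eqref{eq:scale} is continuous, decreasing in $B$ and increasing in $T$. Replacing $(B,T)$ by $(\sqrt\lambda B,\lambda T)$ divides it by $\sqrt\lambda$, which preserves the inequality because $h\ge0$. So $\Bcal(T)$ exists and has the stated properties.

(b) Fix $\rho>0$. By compactness, $s_\rho:=\min\{h(\y)/\rho:\y\ge\zero,\ \|\y-\ys\|=\rho\}$ is positive. Convexity gives $h(\y)\ge s_\rho[\|\y-\ys\|-\rho]_+$ for $\y\ge\zero$. Hence $\Bcal(T)\le\max\{1/\ld,1/s_\rho,\sqrt{\rho T}\}$, and $\rho$ was arbitrary.

(c) Let $\y\ge\zero$ and $\delta=\dist(\y,\Ycal^\star)$. Assumption \textbf{A4} applies when $\delta\le1$. Convexity along the segment from the projection of $\y$ onto $\Ycal^\star$ then gives, for all $\y\ge\zero$,
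\begin{equation}\label{eq:global}
h(\y)\ge\mu\min\{\delta^\gamma,\delta\}.
\end{equation}
With $\rho=T^{-1/(2\gamma-1)}\le1$, this implies $h(\y)\ge\mu\rho^{\gamma-1}[\|\y-\ys\|-D-\rho]_+$. So \eqref{eq:scale} holds once $1/B\le\mu\rho^{\gamma-1}$ and $B^2\ge T(D+\rho)$. The stated bound meets both conditions.

(d) By \eqref{eq:basic} and \eqref{eq:global}, on the given ball $h(\y)\ge\varepsilon(\|[\y]_+-\ys\|^\gamma+\|[-\y]_+\|^\gamma)$. The triangle inequality finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:pot}}

Let $\Pi$ be the projection onto the ball of radius $\bar x_\kappa$ about $\zero$. Then $\nabla\Phi_\kappa(\Q)=\kappa\|\Pi\Q\|^{p-1}\Pi\Q$. The map $\Pi$ is $1$-Lipschitz and sends the segment from $\Q$ to $\Q-\g$ into the ball of radius $\varrho=\min\{\|\Q\|,\bar x_\kappa\}+G$. On that ball, $\vu\mapsto\|\vu\|^{p-1}\vu$ is $p\varrho^{p-1}$-Lipschitz. Integrating $\nabla\Phi_\kappa$ along the segment gives the claim. \qed

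\subsection{Proof of Lemma \ref{lem:drift}}

Set $b_0=0$, so that $b_t=\max\{\theta_t,b_{t-1}-s/4\}$. Define
\[
X_t=\|\Q_t\|-b_t-2G^2/s,\qquad \xi_t=\|\Q_t\|-\|\Q_{t-1}\|+s/4,\qquad X_t'=X_t-\xi_t .
\]
Then $X_t'$ is $\Fcal_{t-1}$-measurable, $X_t'\le X_{t-1}$ and $|\xi_t|\le2G$. If $X'_t>0$, then $\|\Q_{t-1}\|>\max\{\theta_t,2G^2/s\}$. In that case the inequality
\[
\|\Q-\g\|\le\|\Q\|-\frac{\ip{\g}{\Q}}{\|\Q\|}+\frac{G^2}{2\|\Q\|}
\]
gives $\E[\xi_t|\Fcal_{t-1}]\le-s/2$.

Let $\lambda=s/(16G^2)$ and $\psi(x)=\cosh(\lambda[x]_+)$. This function is nondecreasing and continuously differentiable. It satisfies $\psi'\ge\lambda(\psi-1)$, with both sides zero for $x\le0$. Almost everywhere on $[x-2G,x+2G]$ we have $\psi''\le\lambda^2e^{2G\lambda}\psi(x)\le2\lambda^2\psi(x)$. Taylor's formula yields
\[
\E[\psi(X_t)|\Fcal_{t-1}]\le\psi(X'_t)-\tfrac{\lambda s}2(\psi(X_t')-1)+4G^2\lambda^2\psi(X'_t)
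\le\big(1-\tfrac{\lambda s}4\big)\psi(X_{t-1})+\tfrac{\lambda s}2 .
\]
Since $\psi(X_0)=1$, induction gives $\E\psi(X_t)\le2$. Finally, $\exp(\lambda[\|\Q_t\|-b_t]_+)\le2e^{1/8}\psi(X_t)$ and $4e^{1/8}<5$. \qed

\section{Proof of results in Section \ref{sec:alg}}

\subsection{Proof of Lemma \ref{lem:dec}}

We have $\ip{\z^t}{\y^t}=-2L\|[-\y^t]_+\|$, and therefore $c_tx^t=F_t(\y^t)-\ip{\g^t}{\y^t}$. This gives
\begin{equation}\label{eq:period}
F_t(\ys)-c_tx^t=\ell_t+\ip{\g^t}{\ys}.
\end{equation}
Summing and using $\OPT_T\le\sum_tF_t(\ys)$ shows that $r_T\le\sum_t\ell_t+R\|\Q_T\|$. Since $\z^t\ge\zero$, we have $\vS_T\le\Q_T$ and so $v_T\le\|\Q_T\|$.

Let $\hat\y\ge\zero$ minimize $\sum_{t\le T}F_t$. From $F_t(\hat\y)\ge c_tx^t-\ip{\hat\y}{\va_tx^t-\vd}$ we get $r_T\ge-\ip{\hat\y}{\vS_T}\ge-Rv_T$. These bounds prove the first claim. The second holds because $\y^t$ is $\Fcal_{t-1}$-measurable. \qed

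\subsection{Proof of Lemma \ref{lem:epoch}}

Put $P=\nu p$, $H_k=1+B_kh(\w_k)/\rho_k$ and $M_k=\max_{j\le k}\E H_j$. Each $M_k$ is finite, and $M_0\le1+K^2\bar c$. We show that $M_k$ is bounded.

\paragraph{Step 1: the center controls the imbalance.} For $t\in I_j$ define
\[
\theta_t=\theta^{(j)}:=\min\big\{B_j(2^{\nu+1}KH_j)^{1/P},\ \bar x_{\kappa_t}\big\},
\]
and suppose $\|\Q_{t-1}\|>\theta_t$. The vector $\y^t-\w_j$ is a positive multiple of $\Q_{t-1}$, and $\E[\g^t|\Fcal_{t-1}]\in\partial h(\y^t)$. Hence
\begin{equation}\label{eq:slope}
\frac{\ip{\E[\g^t|\Fcal_{t-1}]}{\Q_{t-1}}}{\|\Q_{t-1}\|}\ge\frac{h(\y^t)-h(\w_j)}{\|\y^t-\w_j\|}.
\end{equation}
If $\|\y^t-\w_j\|=\Lambda$, then \eqref{eq:basic} gives $h(\y^t)-h(\w_j)\ge\ld(\Lambda-R)-(\bar c+GR)\ge\ld\Lambda/2$. So the right side of \eqref{eq:slope} is at least $\ld/2$.

Otherwise $\|\Q_{t-1}\|<\bar x_{\kappa_t}$. Then $\eta:=\|\y^t-\w_j\|/\rho_j=(\|\Q_{t-1}\|/B_j)^p$ satisfies $\eta^\nu\ge2^{\nu+1}KH_j\ge1$. Applying (S2) to $\y^t$ and to $\w_j$ gives
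\[
\eta^\nu\le2^{\nu-1}K\Big(2H_j+\frac{B_j}{\rho_j}\big(h(\y^t)-h(\w_j)\big)\Big)
\le\frac{\eta^\nu}2+2^{\nu-1}K\frac{B_j}{\rho_j}\big(h(\y^t)-h(\w_j)\big).
\]
Since $\eta^\nu\ge\eta$, the right side of \eqref{eq:slope} is at least $1/(2^\nu KB_j)$.

Lemma \ref{lem:drift} therefore applies through the end of epoch $k$ with $s=\min\{2^{-\nu},\ld/2\}/(KB_k)$. For $t\in I_k$ it gives $\E\|\Q_t\|^P\le C(B_k^P+\E b_t^P)$. Also, $\E(\theta^{(j)})^P\le CB_j^PM_k$ for $j\le k$.

Under the first alternative of (S4), we use $b_t^P\le\sum_{j\le k}(\theta^{(j)})^P$ and sum a geometric series. Under the second, every $i\in I_j$ with $j\le k-2$ satisfies
\[
\theta_i-s(t-i)/4\le\Lambda^{1/p}\sqrt{n_k}-sn_k/8\le2\Lambda^{2/p}/s\le CB_k,
\]
so only the last two thresholds can make $b_t$ exceed $CB_k$. In both cases, as $B_k$ and $M_k$ are nondecreasing,
\begin{equation}\label{eq:moment}
\E\|\Q_t\|^P\le CB_k^PM_k\qquad\text{for all }t<2n_k .
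\end{equation}

\paragraph{Step 2: the imbalance controls the loss.} Let $Z_t=\|\Q_t\|/B_k$, $t_0=n_k-1$ and $t_1=2n_k-1$. Write $\y^t-\ys=\nabla\Phi_{\kappa}(\Q_{t-1})+(\w_k-\ys)$ with $\kappa=\rho_k/B_k^p$. Summing Lemma \ref{lem:pot} over $I_k$ gives
\[
\sum_{t\in I_k}\ip{\g^t}{\y^t-\ys}\le\Phi_\kappa(\Q_{t_0})+B_k(Z_{t_0}+Z_{t_1})\|\w_k-\ys\|+C\frac{\rho_k}{B_k}\sum_{t\in I_k}(1+Z_{t-1})^{p-1}.
\]
By (S2) and the inequality $\min\{x,x'\}\le x^{1-\tau}(x')^\tau$,
\begin{align*}
\Phi_\kappa(\Q_{t_0})&\le B_kZ_{t_0}\min\{\Lambda,\rho_kZ_{t_0}^p\}\le CB_k\rho_k^\tau Z_{t_0}^{\tau p+1},\\
\|\w_k-\ys\|&\le\min\{2R,\rho_k(KH_k)^{1/\nu}\}\le C\rho_k^\tau H_k^{\tau/\nu}.
\end{align*}
Note that $\tau/\nu+1/P=(\tau p+1)/P<1$. By H\"older's inequality and \eqref{eq:moment}, both $\E Z_t^{\tau p+1}$ and $\E[H_k^{\tau/\nu}Z_t]$ are at most $CM_k^{(\tau p+1)/P}$. Likewise $\E(1+Z_t)^{p-1}\le CM_k^{(p-1)/P}$. Condition (S3) says $B_k\rho_k^\tau\le Kn_k\rho_k/B_k$. With $\chi:=\max\{\tau p+1,p-1\}/P<1$, Lemma \ref{lem:dec} now gives
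\begin{equation}\label{eq:loss}
\sum_{t\in I_k}\E[\ell_t+h(\y^t)]\le C\frac{n_k\rho_k}{B_k}M_k^\chi .
\end{equation}

\paragraph{Step 3: the loss controls the next center.} By \eqref{eq:basic}, replacing a point of norm above $R$ by $\zero$ does not increase $h$. Convexity then gives $h(\w_{k+1})\le n_k^{-1}\sum_{t\in I_k}h(\y^t)$. From \eqref{eq:loss}, $\ell_t\ge0$ and (S1), we obtain $M_{k+1}\le\max\{M_k,CM_k^\chi\}$. By induction, $M_k\le\max\{M_0,C^{1/(1-\chi)}\}$ for all $k$. This bound, \eqref{eq:moment} and \eqref{eq:loss} prove the three claims. \qed

\subsection{Proof of Lemma \ref{lem:final}}

Set $\kappa_{T+1}:=\kappa_T=1$. Fix a period $t$ of the final phase, let $j=T-t+1$, and put
\[
\zeta=\frac{\min\{\|\Q_{t-1}\|,\bar x_{\kappa_t}\}}{js_j}.
\]
Note that $js_j\ge1$, that $\kappa_t(js_j)^{q-1}=s_j^{q-2}/j\le s_j^q$, and that $\kappa_t(js_j)^{q+1}=js_j^q$. We combine three estimates.

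First, Lemma \ref{lem:pot} gives
\[
\ip{\g^t}{\y^t-\w}\le\Phi_{\kappa_t}(\Q_{t-1})-\Phi_{\kappa_t}(\Q_t)+Cs_j^q(1+\zeta)^{q-1}.
\]
Second, $\kappa_{t+1}\le(1+C/j)\kappa_t$, because $s_{j-1}\ge s_j$ for $j\ge2$. The integrand defining $\Phi$ is already $\Lambda$ beyond $\bar x_{\kappa_t}$, so
\[
\Phi_{\kappa_{t+1}}(\Q_t)-\Phi_{\kappa_t}(\Q_t)\le\frac Cj\kappa_t\min\{\|\Q_t\|,\bar x_{\kappa_t}\}^{q+1}\le Cs_j^q(1+\zeta)^{q+1}.
\]
Third, $\|\y^t-\w\|=s_j^{q-1}\zeta^q$ and $\gamma(q-1)=q$. Hence Lemma \ref{lem:scale}(d) gives
\[
h(\y^t)+h(\w)\ge\varepsilon\|\y^t-\w\|^\gamma=\varepsilon s_j^q\zeta^{\gamma q}.
\]
Since $\gamma q=q+\gamma>q+1$, the function $C(1+\zeta)^{q+1}-\varepsilon\zeta^{\gamma q}$ is bounded above. Therefore
\[
\ip{\g^t}{\y^t-\w}-h(\y^t)\le\Phi_{\kappa_t}(\Q_{t-1})-\Phi_{\kappa_{t+1}}(\Q_t)+h(\w)+Cs_j^q .
\]
Write $\Q=\Q_{T-N}$. Sum over the final phase, add $\sum_t\ip{\g^t}{\w-\ys}=\ip{\Q-\Q_T}{\w-\ys}$, and take expectations. By Lemma \ref{lem:dec} and $s_N\ge\beta$,
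\[
\E\Big[\sum_{t=T-N+1}^T\ell_t+\Phi_1(\Q_T)-2R\|\Q_T\|\Big]\le\E\Big[\frac{\|\Q\|^{q+1}}{\beta N^q}+\|\Q\|\|\w-\ys\|+Nh(\w)\Big]+C\sum_{j=1}^Ns_j^q .
\]
On the left, $\Phi_1(\Q_T)\ge\Lambda\|\Q_T\|-C$ and $\Lambda\ge2R+1$. On the right, Young's inequality and Lemma \ref{lem:scale}(d) give
\[
\|\Q\|\|\w-\ys\|\le N^{1-q}\|\Q\|^q+N\|\w-\ys\|^\gamma\le\frac{\|\Q\|^{q+1}}{\beta N^q}+N\beta^q+CNh(\w).
\]
The claim follows because $\sum_js_j^q\ge\max\{1,N\beta^q\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Since $\ell_t\ge0$, the loss in part of an epoch is at most the loss in the completed epoch. So whenever Lemma \ref{lem:epoch} applies and $T\in I_k$, Lemma \ref{lem:dec} gives
\begin{equation}\label{eq:total}
\Err(T)\le CB_k+C\sum_{j\le k}\frac{n_j\rho_j}{B_j}.
\end{equation}

(a) Take $B_k=\Bcal(n_k)$, $\rho_k=B_k^2/n_k$, $\nu=1$ and $\tau=0$. Then (S1) follows from Lemma \ref{lem:scale}(a), and (S2) follows from \eqref{eq:scale}. Condition (S3) and the second alternative of (S4) are immediate. The constant $K$ depends only on $\ld$ and $\bar c$. As $n_j\rho_j/B_j=B_j$, \eqref{eq:total} is the first bound. The others follow by summing Lemma \ref{lem:scale}(b) and (c) over the epochs.

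(b) Take $B_k=1$, $\rho_k=n_k^{-3/2}$, $\nu=1$ and $\tau=1/3$. Then $\tau p+1=2<3$ and $n_k\rho_k^{2/3}=1$. Condition (S2) follows from Lemma \ref{lem:scale}(d), and (S1) and the second alternative of (S4) are immediate. The sum in \eqref{eq:total} is $\sum_jn_j^{-1/2}\le C$.

(c) Take $B_k=B_W(n_k)$, $\rho_k=B_k^{1-q}$, $\nu=\gamma$ and $\tau=1$, so that $\tau p+1=q+1<\gamma q$. We have $B_0=1$ and $2^{1/(2q)}\le B_{k+1}/B_k\le\sqrt2$. This gives (S1), (S3) and the first alternative of (S4), uniformly in $W$. Since $\rho_k^\gamma=\rho_k/B_k=B_k^{-q}$, Lemma \ref{lem:scale}(d) gives (S2). Thus Lemma \ref{lem:epoch} applies to the run that never enters a final phase. The actual run agrees with it until the final phase starts.

Denote the minimum in \eqref{eq:rate} by
\[
\Mcal:=\min\big\{T^{\frac1{q+1}},\ T^{\frac12}W^{-\frac{q-1}2}\big\},
\]
and note that $T^{1-q/2}\le\Mcal$. Considering $q>2$, $q=2$ and $q<2$ in turn, both $\sum_{n_k\le T}n_k^{1-q/2}$ and $\sum_{j\le T}j^{-q/2}$ are at most $C\Rcal_\gamma(T,W)$. Moreover,
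\[
n_kB_k^{-q}\le\min\big\{n_k^{\frac1{q+1}},\ n_k^{\frac12}W^{-\frac{q-1}2}\big\}+n_k^{1-q/2}.
\]
Summing geometric series shows that $\E\sum_t\ell_t\le C\Rcal_\gamma(T,W)$, where the sum excludes any final phase.

If $W\le T^{1/(q+1)}$, there is no final phase and $B_W(T)=T^{1/(q+1)}=\Mcal$. Then \eqref{eq:total} proves the claim.

Otherwise let $B=B_W(T)=T^{1/(2q)}W^{1/(2\gamma)}$. Then $B\le W$, so $\beta\le1$. Also $W/3\le N\le W$ and
\[
TB^{-q}=W\beta^q=\Mcal .
\]
The epoch $k$ containing $T-N+1$ has $T/4<n_k\le T$, so $B/2\le B_k\le B$. Lemma \ref{lem:epoch} gives $\E\|\Q_{T-N}\|^{q+1}\le CB^{q+1}$ and $\E h(\w_k)\le CB^{-q}$. The three terms in Lemma \ref{lem:final} are therefore at most $CW\beta^q$, $CTB^{-q}$ and $W\beta^q+\sum_{j\le T}j^{-q/2}$, respectively. Each is at most $C\Rcal_\gamma(T,W)$, and Lemma \ref{lem:dec} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:feas}}

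An order is passed to the algorithm only when every resource has at least $\bar a$ unused units. So $\vS_t\le\zero$ for all $t$. Each skip adds $\vd$ to the unused budget, so infinitely many orders are passed. The decision to skip is made before the order is seen. Hence the passed orders are i.i.d., and the analysis of part (a) applies on the algorithm's own clock.

Let $\bar Q=\max_{i\le T}\|\Q_i\|$ on that clock, and let $T\in I_k$. Lemma \ref{lem:drift}, as applied in Step 1 above, and Jensen's inequality give
\[
\E\bar Q\le\sum_{j\le k}\E\theta^{(j)}+CB_k\log(5T)\le C\Bcal(T)\log(2T).
\]
Up to period $T$, after $n$ skips every coordinate of the unused budget is at least $n\ld-\bar Q$. So at most $1+(\bar a+\bar Q)/\ld$ of the first $T$ orders are skipped. Use $F_t(\ys)\le\bar c+LR$ for these orders and \eqref{eq:period} for the others. This gives $r_T\le\sum_{i\le T}\ell_i+C(1+\bar Q)$. The proof of part (a) bounds the expectation of the sum by $C\Bcal(T)\log(2T)$. \qed

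\section{Proof of results in Section \ref{sec:lower}}

\subsection{Auxiliary results}

For an arbitrary policy and $\y\ge\zero$, define
\[
e_t(\y):=F_t(\y)-c_tx^t+\ip{\y}{\va_tx^t-\vd}=[c_t-\ip{\va_t}{\y}]_+(1-x^t)+[\ip{\va_t}{\y}-c_t]_+x^t\ge0 .
\]
Let $\Gamma_T:=\sum_{t\le T}F_t(\ys)-\OPT_T\ge0$. Then $\sum_{t\le T}e_t(\ys)-\ip{\ys}{\vS_T}=r_T+\Gamma_T$. Under \textbf{A5}, $-\ip{\ys}{\vS_T}\ge\delta_0\|\vS_T\|-(R+\delta_0)v_T$. So there is a constant $C_1$ with
\begin{equation}\label{eq:budget}
\E\sum_{t\le T}e_t(\ys)+\E\|\vS_T\|\le C_1\big(\Err(T)+\E\Gamma_T\big).
\end{equation}

\begin{lem}[Loss in a window]\label{lem:window}
Assume \textbf{A5}, and let $\mathcal E(i,n):=\E\sum_{t=i+1}^{i+n}e_t(\ys)$. There is a constant $\varepsilon_1>0$ such that, for every fixed $\|\vu\|\le\delta_0$,
\begin{equation}\label{eq:w1}
\mathcal E(i,n)\ge\|\vu\|\big(\varepsilon_1\sqrt n-\E\|\vS_i\|-\E\|\vS_{i+n}\|\big)-n\,h(\ys+\vu).
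\end{equation}
If $m=1$ and $0<\delta\le\delta_0$, then also
\begin{equation}\label{eq:w2}
\mathcal E(i,n)\ge\delta\big(\E|S_i|-\E|S_{i+n}|\big)-n\max\{h(y^\star+\delta),h(y^\star-\delta)\}.
\end{equation}
\end{lem}

\begin{proof}
Let $X=\sum_{t=i+1}^{i+n}(F_t(\ys)-F_t(\ys+\vu))$. Summing $e_t(\ys+\vu)\ge0$ gives, on every path,
\[
\sum_{t=i+1}^{i+n}e_t(\ys)\ge X+\ip{\vu}{\vS_i-\vS_{i+n}}.
\]
For $m=1$, choose $u=\pm\delta$ with the sign of $S_i$. This choice is independent of the orders in the window, so taking expectations proves \eqref{eq:w2}.

The left side is nonnegative, so it is also at least $[X]_+-\|\vu\|(\|\vS_i\|+\|\vS_{i+n}\|)$. For \eqref{eq:w1} it remains to show $\E[X]_+\ge\varepsilon_1\sqrt n\|\vu\|-nh(\ys+\vu)$.

If one summand of $X$ has variance below $\sigma^2\|\vu\|^2/2$, then \textbf{A5} gives $h(\ys+\vu)\ge\sigma\|\vu\|/\sqrt2$. The claim is then trivial for $\varepsilon_1\le\sigma/2$. Otherwise, $X_0=X-\E X$ has $\E X_0^2\ge n\sigma^2\|\vu\|^2/2$ and $\E X_0^4\le3n^2(2L\|\vu\|)^4$. H\"older's inequality gives $\E|X_0|\ge(\E X_0^2)^{3/2}(\E X_0^4)^{-1/2}\ge2\varepsilon_1\sqrt n\|\vu\|$ for small $\varepsilon_1$. Finally, $\E[X]_+\ge\frac12\E|X_0|-nh(\ys+\vu)$.
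\end{proof}

\begin{lem}[Gap to the hindsight value]\label{lem:gap}
$\E\Gamma_T\le C\,\Bcal(T)^2/\sqrt T$.
\end{lem}

\begin{proof}
Let $B=\Bcal(T)$, $\rho=2B^2/T$ and $\Psi(\vu)=\sum_{t\le T}(F_t(\ys+\vu)-F_t(\ys))$. Let $U$ be the supremum of $|\Psi(\vu)-Th(\ys+\vu)|$ over $\|\vu\|\le\rho$ with $\ys+\vu\ge\zero$. Apart from a deterministic term, the $t$-th summand is $\varphi_t(\ip{\va_t}{\vu})$, where $\varphi_t$ is $1$-Lipschitz and vanishes at $0$.

For such functions, independent uniform signs $\epsilon_t$ and a bounded set $\mathcal Z\subset\Rbb^T$, the contraction inequality \cite[Theorem 4.12]{LT} gives $\E\sup_{\mathcal Z}|\sum_t\epsilon_t\varphi_t(z_t)|^4\le2^4\,\E\sup_{\mathcal Z}|\sum_t\epsilon_tz_t|^4$. Combined with symmetrization, this yields
\[
\E U^4\le4^4\rho^4\,\E\Big\|\sum_{t\le T}\epsilon_t\va_t\Big\|^4\le CT^2\rho^4 .
\]
Write $\Gamma_T=-\Psi(\vu)$ with $\ys+\vu\ge\zero$ and $\|\vu\|\le2R$. If $\|\vu\|\le\rho$, then $\Gamma_T\le U$. Otherwise let $\vu'=\rho\vu/\|\vu\|$. By \eqref{eq:scale}, $Th(\ys+\vu')\ge B$. Convexity and $\Psi(\zero)=0$ then give
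\[
\Gamma_T\le-\frac{\|\vu\|}\rho\Psi(\vu')\le\frac{2R}\rho[U-B]_+\le\frac{2RU^4}{\rho B^3}.
\]
Hence $\E\Gamma_T\le C(B^2/\sqrt T+B^3/T)$. The claim follows from $B\le C\sqrt T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb1}}

Let $B=\Bcal(T)$ and $A=C_1\max_{T\le t\le2T}(\Err(t)+\E\Gamma_t)$. Without notice, all horizons share one run. By \eqref{eq:budget}, $\mathcal E(T,T)\le A$ and $\E\|\vS_t\|\le A$ for all $t\in[T,2T]$.

Put $\rho=B^2/(4T)$ and $n=\lfloor(\varepsilon_1B/4)^2\rfloor$. With suitable constants in the hypothesis, $B\ge2/\ld$, $\rho\le\delta_0$ and $1\le n\le T$. By minimality, $B/2$ violates \eqref{eq:scale}. So some $\y\ge\zero$ has
\[
0\le h(\y)<\frac{2\|\y-\ys\|}B-\frac B{2T}.
\]
In particular $\|\y-\ys\|>\rho$. By convexity, the vector $\vu$ of norm $\rho$ in the direction of $\y-\ys$ has $h(\ys+\vu)\le2\rho/B$.

Since $2n/B\le\varepsilon_1\sqrt n/2$, \eqref{eq:w1} shows that every window of length $n$ in $(T,2T]$ has loss at least $\rho(\varepsilon_1\sqrt n/2-2A)$. So either $A\ge\varepsilon_1\sqrt n/8$, or summing over disjoint windows gives
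\[
A\ge\Big\lfloor\frac Tn\Big\rfloor\frac{\rho\,\varepsilon_1\sqrt n}4\ge\frac{\varepsilon_1B^2}{32\sqrt n}\ge\frac B8 .
\]
In both cases $A\ge\varepsilon_2B$ for a constant $\varepsilon_2>0$. By Lemmas \ref{lem:gap} and \ref{lem:scale}(a), the terms $\E\Gamma_t$ contribute at most $CB^2/\sqrt T$ to $A$. This is at most $\varepsilon_2B/2$ when $B/\sqrt T$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:lb2}}

Let $q=\gamma/(\gamma-1)$, and let $\Mcal$ be the minimum in \eqref{eq:rate}. At horizon $T$, the sum $\sum_tF_t$ is minimized by the $\lceil T/2\rceil$-th smallest reward $\hat y\in[0,\frac12]$. Since $r_T=\sum_te_t(\hat y)-\hat yS_T$,
\begin{equation}\label{eq:onedim}
r_T+v_T\ge\sum_{t\le T}e_t(\hat y)+\frac{v_T}2\ge0,\qquad\text{and hence}\qquad|r_T|+v_T\le5(r_T+v_T).
\end{equation}
We may assume that $T$ is large, because $C$ absorbs small horizons.

\paragraph{Step 1: the gap is dominated by the regret.} The derivative of $\sum_tF_t$ at $y^\star$ has second moment $T/4$. By convexity, $\Gamma_T$ is at most its absolute value times $|\hat y-y^\star|$. By Hoeffding's inequality, the $\lceil T/2\rceil$-th smallest $V_t$ exceeds $x$ in absolute value with probability at most $2e^{-Tx^2/2}$. So $\E|\hat y-y^\star|^2\le CT^{1-q}$, and the Cauchy--Schwarz inequality gives $\E\Gamma_T\le CT^{1-q/2}$.

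Next we show $\E[r_T+v_T]\ge\varepsilon T^{1-q/2}$. This is the known-horizon order of \cite{BKKu}. We include an argument because our metric allows violation.

Fix $t\le T/2$. Consider the event that $|V_t|\le T^{-1/2}$ and that both counts $\#\{i<t:\pm V_i>2T^{-1/2}\}$ are at least $t/2-3\sqrt T$. By Chebyshev's inequality, it has probability at least $\frac12T^{-1/2}$. The two corresponding counts over $t<i\le T$ are independent of this event and of $x^t$. Each is binomial with at least $T/2$ trials and success probability $\frac12-T^{-1/2}$. By the central limit theorem, each exceeds $(T-t)/2+3\sqrt T$ with probability at least $\varepsilon$.

When that happens on our event, the total count exceeds $T/2$, and so $\pm(\hat y-c_t)\ge\varepsilon T^{-(q-1)/2}$ with the corresponding sign. One sign penalizes $x^t$ and the other penalizes $1-x^t$. Hence $\E e_t(\hat y)\ge\varepsilon T^{-q/2}$, and summing in \eqref{eq:onedim} proves the claim.

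It follows that $\E\Gamma_{T'}\le C\,\E[r_{T'}+v_{T'}]$ for all $T'\in[T,2T]$. Let $A$ be a large constant times the maximum in the theorem. By \eqref{eq:budget} and \eqref{eq:onedim}, the run with any horizon $T'\in[T,2T]$ satisfies
\begin{equation}\label{eq:A}
\mathcal E(0,T')+\E|S_{T'}|\le A .
\end{equation}
It suffices to prove $A\ge\varepsilon\Mcal$ and, when $\gamma=2$, $A\ge\varepsilon\log T-C$.

\paragraph{Step 2: the polynomial term.} If $W>T/2$, then $\Mcal\le CT^{1-q/2}$ and Step 1 applies. So let $W\le T/2$ and $t\in[T,3T/2]$. Apply \eqref{eq:w2} to the last $W$ periods of the run with horizon $t+W$. With \eqref{eq:A}, this gives $\E|S_t|\le C(A/\delta+W\delta^{\gamma-1})$ for all $0<\delta\le\frac14$. Take $\delta=\frac14$ if $W\le A$, and $\delta=\frac14(A/W)^{1/\gamma}$ otherwise. Then
\[
\E|S_t|\le\bar B:=C\big(A+A^{1/q}W^{1/\gamma}\big).
\]
The runs with horizons $t+W$ and $2T$ agree through period $t$. So this bound holds for all $t\in[T,3T/2]$ in the single run with horizon $2T$.

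Let $n=\lceil(4\bar B/\varepsilon_1)^2\rceil$. If $n>T/2$, then $\bar B\ge\varepsilon\sqrt T$. Hence $A\ge\varepsilon\min\{\sqrt T,T^{q/2}W^{1-q}\}\ge\varepsilon\Mcal$.

Otherwise $(T,3T/2]$ contains at least $T/(4n)$ disjoint windows of length $n$. Apply \eqref{eq:w1} with $u=\alpha n^{-(q-1)/2}$ for a small constant $\alpha>0$. Each window has loss at least $(\alpha\varepsilon_1/2-C\alpha^\gamma)n^{1-q/2}\ge\varepsilon n^{1-q/2}$. By \eqref{eq:A}, $An^{q/2}\ge\varepsilon T$. Since $n^{q/2}\le C(1+A^q+AW^{q-1})$, we get
\[
A+A^{q+1}+A^2W^{q-1}\ge\varepsilon T .
\]
Whichever term is largest, $A\ge\varepsilon\Mcal$.

\paragraph{Step 3: the logarithm.} Let $\gamma=2$, so that $h(y^\star+u)=u^2$ for $|u|\le\frac14$. We recover the order of \cite{Bray} for our metric. In the run with horizon $T$, put $J=\lfloor\log_2T\rfloor$ and $\xi_j=2^{-j/2}\E|S_{T-2^j}|$ for $0\le j\le J$. For $j<J$, let $\mathcal E_j=\mathcal E(T-2^{j+1},2^j)$. With $u=\delta=\alpha2^{-j/2}$ and $0<\alpha\le\frac14$, Lemma \ref{lem:window} gives
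\[
\mathcal E_j\ge\alpha(\varepsilon_1-\sqrt2\,\xi_{j+1}-\xi_j)-\alpha^2,\qquad
\mathcal E_j\ge\alpha(\sqrt2\,\xi_{j+1}-\xi_j)-\alpha^2 .
\]
Average these with weights $\frac18$ and $\frac78$. Since $\frac34\sqrt2>1$, we get $\mathcal E_j\ge\alpha(\varepsilon_1/8-\alpha+\xi_{j+1}-\xi_j)$. Take $\alpha=\min\{\frac14,\varepsilon_1/16\}$ and sum over $j<J$. By \eqref{eq:A} and $\xi_0\le A+1$,
\[
A\ge\alpha\varepsilon_1J/16-\alpha(A+1).
\]
Thus $A\ge\varepsilon\log T-C$. \qed

\end{document}
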